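\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat{\mu}}

\title{A Short Proof of the Regret Bound for\\ Federated $\X$-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the main theorem of Li, Song, Honorio and Lin,
which bounds the regret and the communication of their \texttt{Fed-PNE}
algorithm. The proof never computes the regret of a phase and has no cutoff depth
to optimize. One counting inequality turns the number of rounds already played
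into a bound on the suboptimality of the current arm, and the theorem follows by
summing over the rounds. The only outside tool is Hoeffding's inequality. We also
obtain a guarantee for individual rounds, and a bound on the number of phases that
does not depend on the number of clients.
\end{abstract}

\section{Introduction}

In federated $\X$-armed bandit, $M$ clients each make $T$ noisy evaluations of
their own objective, and together they try to maximize the average objective while
rarely talking to a server. Li, Song, Honorio and Lin \cite{LSHL} introduced the
problem and the elimination algorithm \texttt{Fed-PNE}. Their main theorem bounds
its regret by a term that depends only on $M$, plus a term of order
$(MT)^{\frac{d+1}{d+2}}(\log MT)^{\frac{1}{d+2}}$, where $d$ is the
near-optimality dimension.

The existing analyses closest to this theorem share one plan
(Table \ref{tab:proofs}). They bound the length of each phase, multiply by the
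suboptimality of the arms in that phase, and add the products up to a cutoff depth.
They then bound the remaining rounds separately and tune the cutoff. For
\texttt{Fed-PNE} this plan meets an extra obstacle, because the server may skip a
data-dependent number of depths between two phases. The proof in \cite{LSHL} uses
six supporting lemmas, the last of which controls these jumps.

\begin{table}[ht]
\centering
\caption{\footnotesize Structure of related proofs. The first two rows concern
other algorithms and do not give the theorem for \texttt{Fed-PNE}.}
\label{tab:proofs}
\smallskip
\begin{tabular}{llcc}
\toprule
Analysis & Algorithm & Regret computed per phase & Tuned cutoff\\
\midrule
Feng et al.\ \cite{BLiN} & \texttt{D-BLiN} & yes & yes\\
Arabzadeh et al.\ \cite{AGL} & \texttt{PF-XAB} & yes & yes\\
Li et al.\ \cite{LSHL} & \texttt{Fed-PNE} & yes & yes\\
This work & \texttt{Fed-PNE} & no & no\\
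\bottomrule
\end{tabular}
\end{table}

We look at a single round instead. Set aside the rounds spent near the root, and
suppose that the $s$-th remaining round is played at depth $h$, where nodes have
diameter $\mathcal{O}(\rho^h)$. Few nodes are active at each depth, so
$s\lesssim \rho^{-(d+2)h}\log(MT)/M$. The arms played at depth $h$ are
$\mathcal{O}(\rho^h)$-optimal, so each client loses
$\mathcal{O}\big((\log(MT)/(Ms))^{1/(d+2)}\big)$ in this round. The sum over $s$
is the desired rate. Our contributions are the following.

\begin{itemize}
\item \textbf{A shorter proof.} We prove the theorem for the same algorithm and
parameters, with the same powers of $M$, $T$ and $\log(MT)$, from one standard
elimination lemma and one count.
\item \textbf{Two by-products.} The proof bounds the loss in individual rounds. It
also reduces the number of phases from $\mathcal{O}(\log MT)$ to
$\mathcal{O}(\log T)$.
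\item \textbf{The meaning of the dimension.} We use the near-optimality dimension
as the proof in \cite{LSHL} does, to count near-optimal nodes. A separate example
shows that the theorem would be false if only a cover by balls of radius $\rho^h$
were assumed.
\end{itemize}

Solving a budget inequality for the depth is familiar from the analysis of simple
regret \cite{Munos,BLiE}, and deriving cumulative regret from a bound on each round
is the viewpoint of Liu et al.\ \cite{ULI}. Appendix \ref{app:related} gives fuller
credit.

\section{Preliminaries}

The setting is that of \cite{LSHL}. We write $[N]=\{1,\dots,N\}$, and logarithms
are natural unless a base is shown.

\subsection{Problem Formulation and Performance Measure}

In round $t\in[T]$, client $m\in[M]$ pulls an arm $x_{m,t}\in\X$ and receives a
reward in $[0,1]$. The reward equals $f_m(x_{m,t})$ plus zero-mean noise that is
independent of the past and of the other clients. The global objective
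$f=\frac1M\sum_m f_m$ attains its maximum $f^*$ at a point $x^*$. The gap of an arm
and the cumulative regret are
\[
\Delta(x)=f^*-f(x)\in[0,1],\qquad
R(T)=\sum_{t=1}^T\sum_{m=1}^M\Delta(x_{m,t}).
\]

\subsection{Hierarchical Partitioning and Communication Model}

All parties know an infinite tree of subsets of $\X$, called nodes. The root is
$\X$ and has depth $0$. Each node is the disjoint union of at most $k$ children,
where $k\ge2$. Each node $v$ has a fixed representative $x_v\in v$, and pulling $v$
means pulling $x_v$.

The clients are synchronized and talk only to the server. As in \cite{LSHL}, one
exchange between the server and all the clients counts as $M$ communication rounds.

\subsection{Definitions and Assumptions}

\begin{assumption}[Dissimilarity]\label{as:diss}
There is a function $\ell:\X^2\to[0,\infty)$ with $\ell(x,x)=0$ for all $x$.
Diameters and balls $\mathcal{B}(y,r)=\{x:\ell(x,y)\le r\}$ refer to $\ell$.
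\end{assumption}

\begin{assumption}[Local Smoothness]\label{as:smooth}
There are $\nu_1,\nu_2>0$ and $\rho\in(0,1)$ such that each node $v$ of depth $h$
has diameter at most $\eps_h:=\nu_1\rho^h$ and contains a ball
$\mathcal{B}(x_v^\circ,\nu_2\rho^h)$. Moreover,
$\Delta(y)\le\Delta(x)+\max\{\Delta(x),\ell(x,y)\}$ for all $x,y\in\X$.
\end{assumption}

The proof needs only the following consequence of these two assumptions:
\begin{equation}\label{eq:smooth}
\Delta(y)\le\Delta(x)+\max\{\Delta(x),\eps_h\}
\quad\text{whenever $x$ and $y$ lie in one node of depth $h$.}
\end{equation}

\begin{assumption}[Near-optimality Dimension]\label{as:dim}
There are $C\ge1$ and $d\ge0$ such that, for every $h\ge0$, at most $C\rho^{-dh}$
nodes $v$ of depth $h$ satisfy $\Delta(x_v)\le6\eps_h$.
\end{assumption}

\begin{remark}\label{rem:dim}
In \cite{LSHL}, $C\rho^{-dh}$ is introduced as a bound on the $\rho^h$-cover number
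of $\{x:\Delta(x)\le6\eps_h\}$. It is then applied directly as the node count above
(see the proof of their Lemma B.6). A cover by balls does give the node count, up
to a change in $C$, when $\ell$ is a power of a doubling metric, such as a power of
a norm on $\mathbb{R}^n$. For a general dissimilarity it does not, and with that
reading the theorem itself fails. Appendix \ref{app:cover} proves both claims. It
is not used in the main proof.
\end{remark}

\section{Algorithm and Analysis}

\subsection{The \texttt{Fed-PNE} Algorithm}

Given parameters $c$, $c_1$ and $\delta$, put
\[
L=c^2\log(c_1T/\delta),\qquad
\tau_h=\lceil L/\eps_h^2\rceil,\qquad
n_h=\lceil\tau_h/M\rceil,\qquad
b_h=\sqrt{L/(Mn_h)}.
\]
Algorithm \ref{alg} is \texttt{Fed-PNE}, with its steps indexed by depth rather
than by phase.\footnote{Where the indexing in the pseudocode of \cite{LSHL} differs
from the text and proofs of that paper, we follow the latter: $h$ is the depth of
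the active nodes, and expanding a node activates all its children.}
A skip takes no rounds, and a phase takes $|\K_h|n_h$ rounds. A phase is
\emph{complete} if it fits within the horizon, which is known when it starts. Only
the last phase can be incomplete, and it then produces no estimates. The active set
$\K_h$ is never empty, since a node with the largest estimate always survives.

\begin{algorithm}[ht]
\caption{\texttt{Fed-PNE} \cite{LSHL}}\label{alg}
\begin{algorithmic}[1]
\STATE $\K_0=\{\X\}$
\FOR{$h=0,1,2,\dots$, stopping once $T$ rounds have been played}
\IF{$|\K_h|\tau_h\le M$ or $\tau_h\le1$}
\STATE \emph{Skip:} $\overline{\K}_h=\K_h$
\ELSE
\STATE \emph{Phase:} the server broadcasts $\K_h$ and $n_h$
\STATE Each client pulls each $v\in\K_h$ exactly $n_h$ times and reports its mean
reward on $v$
\STATE The server averages the $M$ reports on $v$ to obtain $\hmu_v$
\STATE The survivors are
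$\overline{\K}_h=\{v\in\K_h:\ \max_{u\in\K_h}\hmu_u-\hmu_v\le\eps_h+2b_h\}$
\ENDIF
\STATE $\K_{h+1}=\{\text{children of the nodes in }\overline{\K}_h\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}

The following is Theorem 3.1 of \cite{LSHL}, with an explicit communication bound.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:diss}--\ref{as:dim} hold, and run \texttt{Fed-PNE} with
$\delta=1/M$, $c\ge2$ and $c_1=(2M)^{1/8}$. There are constants $C_1,C_2$,
independent of $M$ and $T$, such that for all $M,T\ge1$,
\[
\mathbb{E}[R(T)]\le C_1M^{1-\frac{1}{2\log_k\rho}}
+C_2\,(MT)^{\frac{d+1}{d+2}}\big(\log(MT)\big)^{\frac1{d+2}}.
\]
Every run has at most $2+\log(2T^2)/\log(\rho^{-2})$ phases, and hence uses
$\mathcal{O}(M\log T)$ communication rounds.
\end{theorem}

\begin{remark}
The proof and the constants are in Appendices \ref{app:lemmas} and \ref{app:main}.
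The original analysis allows any $c_1\ge(2M)^{1/8}$, at the price of a factor
$1+\log c_1$ in $C_2$. Ours does too: inequality \eqref{eq:final} holds for every
such $c_1$, and $L\le c^2(1+\log_2c_1)\log(MT)$ when $MT\ge2$.
\end{remark}

\begin{remark}[What Is Removed]
The skipping rule enters the regret proof through one fact: a depth with $\tau_h>M$
is not skipped. We therefore need no phase index and no estimate of the jump between
phases. The regret of a phase, the cutoff depth, the separate bound beyond the cutoff
and the balancing step also disappear. The exponent $1/(d+2)$ comes from solving
inequality \eqref{eq:count} for $\rho^h$.
\end{remark}

\begin{remark}[Individual Rounds]\label{rem:round}
Let $T_0=\mathcal{O}(M^{-1/(2\log_k\rho)})$ and the constant $A$ be as in
\eqref{eq:constants}. The proof shows that, with probability at least $1-1/(MT)$,
\[
\Delta(x_{m,t})\le\frac{12\nu_1}{\rho}
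\left(\frac{AL}{M(t-T_0)}\right)^{\frac1{d+2}}
\qquad\text{for all $m\in[M]$ and $T_0<t\le T$.}
\]
In particular, when $T>T_0$ this controls the arm actually played in the last round.
\end{remark}

\section{Discussions and Conclusions}

Each term of Theorem \ref{thm:main} has a direct explanation. The first is the cost
of letting every client visit every node near the root. The second is the sum of a
loss that decays like $(Ms)^{-1/(d+2)}$ in the $s$-th later round. The argument keeps
the weak Lipschitz condition, which passes near-optimality from a surviving node to
its children. It does not address the question in \cite{LSHL} of whether that
condition can be dropped.

\appendix

\section{Additional Related Works}\label{app:related}

\textbf{Federated $\X$-armed bandits.}
The algorithm and the theorem are due to Li et al.\ \cite{LSHL}. We keep their
constants $6$ and $12$ for the gaps of survivors and their children. We also keep
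their idea of counting all nodes at the depths where $\tau_h\lesssim M$. Personalized
versions of the problem, with other algorithms and other notions of regret, are
studied in \cite{LSH,AGL}.

\medskip\noindent
\textbf{Elimination on partitions.}
Lemma \ref{lem:elim} is the classical elimination argument \cite{EMM}. It condenses
Lemmas B.2--B.4 of \cite{LSHL}, which parallel Lemmas 1--3 of \cite{BLiN}, and we
claim no new idea in it. Passing from one point of a node to the whole node by
\eqref{eq:smooth} is the idea of Lemma 3 of \cite{HOO}. Defining the dimension by
counting cells follows \cite{GVM}. The recent single-learner analyses
\cite{Feng26,PP} obtain adaptive batch schedules and instance-dependent bounds.
Both account for regret batch by batch or scale by scale.

\medskip\noindent
\textbf{Guarantees for one round.}
Munos \cite{Munos} and Feng et al.\ \cite{BLiE} compare the total budget with a
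geometric sum to bound the final depth, and hence the simple regret. Liu et al.\
\cite{ULI} prove bounds that hold in every round for elimination algorithms in
multi-armed and linear bandits, and such bounds sum to regret bounds. Our proof
combines the two ideas. It applies the budget comparison to every round of
\texttt{Fed-PNE}, counting only from the depth at which skipping has stopped and
rounding across clients costs at most a factor of two.

\section{Notations and Useful Lemmas}\label{app:lemmas}

\subsection{Notations}

For $h\ge-1$, let $\eps_h=\nu_1\rho^h$ and $\lambda_h=L/(M\eps_h^2)$. Thus
$\lambda_h$ is the number of pulls per client and node before rounding, and for
$h\ge0$,
\[
\lambda_{h}=\rho^{-2}\lambda_{h-1},\qquad \tau_h=\lceil M\lambda_h\rceil,\qquad
n_h=\lceil\lambda_h\rceil,\qquad b_h\le\eps_h.
\]
Let $\alpha=-1/(2\log_k\rho)>0$, so that $k=\rho^{-2\alpha}$, and put
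\begin{equation}\label{eq:constants}
T_0=\frac{4k}{\rho^2}\left(\frac{\nu_1^2M}{L}\right)^{\alpha},\qquad
A=\frac{2kC}{\nu_1^2(1-\rho^2)}.
\end{equation}

\subsection{Supporting Lemma}

Hoeffding's inequality \cite{Hoeffding} states that the average of $n$ independent
$[0,1]$-valued variables, not necessarily identically distributed, differs from its
expectation by more than $b$ with probability at most $2e^{-2nb^2}$.

\begin{lemma}[Survivors Are Near-Optimal]\label{lem:elim}
There is an event $E$ of probability at least $1-1/(MT)$ on which, for every $h$,
each survivor $v$ of a complete phase at depth $h$ satisfies
$\Delta(x_v)\le6\eps_h$.
\end{lemma}

\begin{proof}
Given the history before a complete phase, $\hmu_v$ is an average of $Mn_h$
independent rewards. Its expectation is $f(x_v)$, because the clients contribute
equally. So $|\hmu_v-f(x_v)|>b_h$ has conditional probability at most $2e^{-2L}$.
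Each estimate uses up at least one round, so a run forms at most $T$ estimates. The
expected number of such errors is therefore at most $2Te^{-2L}\le1/(MT)$, since
$e^{2L}\ge(c_1MT)^8\ge2MT^2$. Let $E$ be the event that there is no error, and assume
$E$.

Let $v^*$ be the node of depth $h$ containing $x^*$. By \eqref{eq:smooth},
$\Delta(x_{v^*})\le\eps_h$. If $v^*$ is active in a complete phase, then
\begin{equation}\label{eq:sandwich}
f^*-\eps_h-b_h\ \le\ \hmu_{v^*}\ \le\ \max_{u\in\K_h}\hmu_u\ \le\ f^*+b_h.
\end{equation}
The two ends differ by $\eps_h+2b_h$, so $v^*$ survives. A skip discards nothing, so
by induction on $h$ the node containing $x^*$ is always active, and
\eqref{eq:sandwich} holds in every complete phase. Any survivor $v$ then has
\[
f(x_v)\ge\hmu_v-b_h\ge\max_{u\in\K_h}\hmu_u-\eps_h-3b_h
\ge f^*-2\eps_h-4b_h\ge f^*-6\eps_h.\qedhere
\]
\end{proof}

\section{Main Proofs}\label{app:main}

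\subsection{Proof of the Regret Bound (Theorem \ref{thm:main})}

Call a depth $h\ge0$, and any round played at that depth, \emph{shallow} if
$\lambda_{h-1}\le1$ and \emph{deep} otherwise. The shallow rounds come first.

\medskip\noindent
\textbf{There are at most $T_0$ shallow rounds.}
Let $h$ be the last shallow depth, if there is one. The condition
$\lambda_{h-1}\le1$ says that $k^{h-1}\le(\nu_1^2M/L)^\alpha$. The tree has at most
$2k^h$ nodes of depth at most $h$, and a client pulls each of them at most
$\lceil\rho^{-2}\rceil\le2\rho^{-2}$ times. This takes at most
$4k^h\rho^{-2}\le T_0$ rounds.

\medskip\noindent
\textbf{The loss in the $s$-th deep round.}
Assume $E$. At every deep depth $h$ that the run reaches,
\begin{equation}\label{eq:deep}
|\K_h|\le kC\rho^{-dh}
\qquad\text{and}\qquad
\Delta(x_v)\le12\eps_{h-1}\quad\text{for all }v\in\K_h.
\end{equation}
For $h=0$ this holds because there is one node, and its gap is at most $\eps_0$. For
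$h\ge1$ we have $\tau_{h-1}\ge M\lambda_{h-1}>M$, so depth $h-1$ was not skipped. By
Lemma \ref{lem:elim}, the parent of each active node has a representative with gap at
most $6\eps_{h-1}$. Assumption \ref{as:dim} now gives the first bound, and
\eqref{eq:smooth} gives the second.

Suppose that the $s$-th deep round is played at depth $h$. At a deep depth $j$ we
have $\lambda_j>1$, so $n_j\le2\lambda_j$. Counting the deep rounds played so far gives
\begin{equation}\label{eq:count}
s\ \le\sum_{\text{deep }j\le h}|\K_j|\,n_j
\ \le\ \frac{2kCL}{\nu_1^2M}\sum_{j=0}^{h}\rho^{-(d+2)j}
\ \le\ \frac{AL}{M}\,\rho^{-(d+2)h}.
\end{equation}
Solve this for $\rho^h$ and substitute in \eqref{eq:deep}. Every arm $x$ pulled in
the $s$-th deep round satisfies
\begin{equation}\label{eq:round}
\Delta(x)\le\frac{12\nu_1}{\rho}\left(\frac{AL}{Ms}\right)^{\frac1{d+2}}.
\end{equation}
A round $t>T_0$ is deep and has $s\ge t-T_0$, so this also proves
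Remark \ref{rem:round}.

\medskip\noindent
\textbf{Summing over the rounds.}
Gaps are at most $1$. So the complement of $E$ contributes at most $1$ to the
expected regret, and the shallow rounds contribute at most $MT_0$. Sum
\eqref{eq:round} over the clients and over $s\le T$, using
$\sum_{s=1}^Ts^{-1/(d+2)}\le\int_0^Ts^{-1/(d+2)}\,ds\le2T^{\frac{d+1}{d+2}}$. We get
\begin{equation}\label{eq:final}
\mathbb{E}[R(T)]\le1+MT_0
+\frac{24\nu_1}{\rho}\,(AL)^{\frac1{d+2}}(MT)^{\frac{d+1}{d+2}}.
\end{equation}
If $MT\ge2$, then $1\le c_1\le MT$, and so $1\le L\le2c^2\log(MT)$. The regret bound
follows with
\[
C_1=1+4k\rho^{-2}\nu_1^{2\alpha},\qquad
C_2=24\nu_1\rho^{-1}(2c^2A)^{\frac1{d+2}}.
\]
If $MT=1$, then $R(T)\le1\le C_1$. \hfill$\square$

\subsection{Communication Rounds}

Consider a complete phase at depth $h$. It fits within the horizon, so $|\K_h|\le T$
and $\lambda_h\le T$. The depth was not skipped, so $M<|\K_h|\tau_h$ and
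$\tau_h\ge2$, and the latter gives $\tau_h\le2M\lambda_h$. Therefore
\[
\frac1{2T}<\lambda_h\le T.
\]
Since $\lambda_h$ grows by the factor $\rho^{-2}$ with each depth, at most
$1+\log(2T^2)/\log(\rho^{-2})$ depths satisfy this. There is at most one further,
incomplete, phase, and each phase costs $M$ communication rounds. This completes the
proof of Theorem \ref{thm:main}. \hfill$\square$

\section{Node Counts and Covers by Balls}\label{app:cover}

This section justifies Remark \ref{rem:dim}. We compare Assumption \ref{as:dim} with
the condition
\begin{equation}\label{eq:balls}
\text{for every $h$, the set $\{x:\Delta(x)\le6\eps_h\}$ is covered by at most
$C\rho^{-dh}$ balls of radius $\rho^h$.}
\end{equation}

\noindent
\textbf{When covers give the count.}
If each ball of radius $\rho^h$ contains at most $\kappa$ representatives of depth
$h$, then \eqref{eq:balls} gives Assumption \ref{as:dim} with constant $\kappa C$.
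Suppose that $\ell=D^\beta$ for a doubling metric $D$ and some $\beta>0$. If
$x_v\in\mathcal{B}(y,\rho^h)$, then
$D(x_v^\circ,y)\le(1+\nu_1^{1/\beta})\rho^{h/\beta}$. The centers $x_v^\circ$ of
distinct nodes of depth $h$ are more than $\nu_2^{1/\beta}\rho^{h/\beta}$ apart in
$D$. The ratio of these two distances does not depend on $h$, so the doubling
property gives such a $\kappa$.

No doubling property is needed if $\ell$ is symmetric, $x_v=x_v^\circ$, and the cover
has the radius $\nu_2\rho^h$ used in \cite{HCT}. A ball of that radius containing two
representatives would have its center in two disjoint nodes, so each ball contains at
most one.

\medskip\noindent
\textbf{Condition \eqref{eq:balls} alone is not enough.}
Let $\X=\{0,1,2\}^{\mathbb{N}}$ and $\rho=1/8$. A node of depth $h$ consists of the
sequences with a given prefix $w$ of length $h$, and its representative is
$x_w=w000\cdots$. Let $f=1-\Delta$, where $\Delta(x)=\rho^n$ if exactly $n$ symbols
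precede the first zero of $x$, and $\Delta(x)=0$ if $x$ has no zero. Write $p(x,y)$
for the length of the longest common prefix of $x$ and $y$, with $\rho^\infty=0$, and
set
\[
\ell(x,y)=\min\big\{\rho^{p(x,y)},\ \max\{\Delta(x),\Delta(y)\}\big\}.
\]

Assumptions \ref{as:diss} and \ref{as:smooth} hold with $\nu_1=1$ and $\nu_2=1/2$.
Indeed, a node of depth $h$ has diameter at most $\rho^h$. Since
$\Delta(x_w)\ge\rho^h$, every $y$ outside the node has $\ell(y,x_w)\ge\rho^h$.
Finally, if $\Delta(y)=\rho^n>\Delta(x)$, then $x$ and $y$ differ in position $n+1$,
so $\ell(x,y)=\Delta(y)$; this gives the weak Lipschitz inequality. Condition
\eqref{eq:balls} holds with $C=1$ and $d=0$, because
\[
\{x:\Delta(x)\le6\rho^h\}=\{x:\Delta(x)\le\rho^h\}\subseteq\mathcal{B}(x^*,\rho^h).
\]

Now take $M=1$, noiseless rewards and $T=128^H$ for an integer $H\ge1$. Then $L>1$,
and no depth is skipped. The $2^h$ prefixes in $\{1,2\}^h$ have the best
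representatives at depth $h$, so by induction they are all active and all survive. A
phase at depth $H$ would thus need at least $2^H\cdot64^HL>T$ rounds. Hence every pull
is made at depth at most $H$ and has gap at least $8^{-H}$. This gives
$R(T)\ge16^H=T^{4/7}$, whereas the bound of Theorem \ref{thm:main} with $d=0$ is
$\mathcal{O}(\sqrt{T\log T})$. \hfill$\square$

\end{document}
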